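# The Log-Star Barrier: Minimax Rates for Offline Safe Reinforcement Learning with a Data-Averaged KL Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** LexiSafe, a framework for offline safe reinforcement learning (RL), targets the best safe policy whose KL divergence from the behavior policy, averaged over the data distribution, is at most $\varepsilon$. Its guarantees nevertheless depend on a separate concentrability coefficient $\mathcal C$. We determine how much of that dependence the KL constraint can remove. Our setting has discount $\gamma\ge1/2$, horizon $T=1/(1-\gamma)$, $N$ independent transitions, and a known class of at most $2^d$ models containing the truth. Without concentrability, the minimax error in safety and reward tends to zero, but only at the rate $\Theta(\gamma^{\log^*N})$ for fixed $\gamma,\varepsilon,d$. When $\varepsilon T\ge5$ and $2^d\ge\lceil4T\rceil$, the sample complexity of a small error $\alpha$ is a tower of exponentials of height $\log(T/\alpha)/\log(1/\gamma)+O(1)$. For sufficiently large finite $\mathcal C$ and small $\alpha$, we find the sample complexity up to absolute constants. For fixed $\gamma,\varepsilon$, the factor $\mathcal C$ can be improved to $\mathcal C\gamma^{\log^*\mathcal C}$ and no further.

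## I. Introduction

A controller trained on logged data may visit states that the logs say little about. In a safety-critical system, its cost at those states cannot be certified. A common defense is to keep the policy close to the behavior policy $\pi_\beta$. Since only logged states are available, closeness is measured on them:
$$\mathbb E_{s\sim\mathcal D}\big[D_{KL}(\pi(\cdot|s)\,\|\,\pi_\beta(\cdot|s))\big]\le\varepsilon. \tag{1}$$
This constraint underlies advantage-weighted regression [2], and Yang et al. [1] impose it in every phase of LexiSafe.

Their sample complexity bounds, however, do not involve $\varepsilon$. They scale linearly with a concentrability coefficient $\mathcal C$, which the authors note is hard to validate. Since (1) exists to limit distribution shift, one might hope that a finer analysis would reduce this factor or remove it. This leads to our question: *how much coverage does a KL constraint provide when it is averaged over the behavior policy's states?*

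The answer comes from a feedback effect. A policy that takes a rare action arrives at a state that is rare in the data. Deviations there receive little weight in (1), so the policy can afford an exponentially rarer action. Repeating this produces a tower of exponentials. We show that, up to a constant number of steps, no policy in any MDP can leave the data faster.

**Contributions.** Let $h(x)$ be the number of logarithms needed to reduce $x$ to at most $\max\{\varepsilon T,5\}$. For finite model classes and $\gamma\ge1/2$, we prove the following.

1. Constraint (1) alone implies a coverage bound that holds in every finite MDP (Theorem 3). The problem is therefore learnable without concentrability.
2. The resulting minimax error lies between $T\gamma^{h(N)+3}$ and $T\gamma^{h(N)-5}$, provided $\varepsilon T\ge5$, $2^d\ge\lceil4T\rceil$, and $N$ exceeds a polynomial in $T$ and $d$. Exponentiating the size of the dataset gains about one factor of $\gamma$.
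3. With concentrability, we determine the minimax error up to absolute constants once $\mathcal C$ and $N/(Td)$ are at least $\max\{4T,(\varepsilon T)^{-8}\}$ (Corollary 1).
4. Without concentrability, no $f$-divergence with finite $f$ gives a polynomial rate when used in (1). For $\chi^2$ the rate is $(\log N)^{-\log_2(1/\gamma)}$.

The lower bounds hold even if $\pi_\beta$ is known and the learner's output may violate (1).

**Table I.** Samples needed for small error $\alpha$. Corollary 1 gives the conditions for the last two rows.

| Setting | Coverage | Complexity |
|---|---|---|
| Tabular, no KL constraint [3] | single-policy, $\mathcal C^*$ | $\tilde\Theta(T^3\lvert\mathcal S\rvert\mathcal C^*/\alpha^2)$ |
| LexiSafe-SC as stated in [1], $d_\theta$ weights, depth $L$ | $\mathcal C$ | $\tilde O(T^4d_\theta L\,\mathcal C/\alpha^2)$ |
| This work | $\mathcal C$ | $\Theta(T^3d\,\mathcal C\min\{1,\varepsilon T\}\gamma^{h(\mathcal C)}/\alpha^2)$ |
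| This work | none | tower of height $\frac{\log(T/\alpha)}{\log(1/\gamma)}+O(1)$ |

## II. Related Work

**Offline RL under concentrability.** Nearly tight bounds are known for tabular MDPs [3] and constrained MDPs [4]. They are linear in the coverage coefficient and do not restrict the target policy to a KL ball. Value realizability and concentrability alone do not suffice for sample-efficient learning in general [5]. Our upper bounds therefore use a model class, as in [6], and do not rely on the bounds of [1].

**Divergences and coverage.** Sharp rates for KL-regularized objectives under single-policy concentrability are known for bandits [7], [8], and fast rates have recently been obtained for MDPs [9], [10]. In bandits, KL regularization is known to protect less than $\chi^2$ regularization [11], and strongly convex regularizers remove the need for coverage [7].

The closest result to ours is that of Chen et al. [12]. A KL divergence of $B$ bounds the probability of a likelihood ratio above $W$ by $B/(\log W-1)$, and this is tight. It leads to sample sizes with a single exponential, as in importance sampling [13]. For trajectories, that bound requires averaging over the *new* policy's states. The mismatch between the two averages is familiar from imitation learning [14]. To our knowledge, its minimax cost under (1) has not been determined before.

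Our proofs also use three known devices: a Hellinger-type chain rule [15], [16], self-loop instances for lower bounds [17], and optimism over a likelihood confidence set [18].

## III. Preliminaries and Problem Formulation

**Offline safe RL.** The state and action spaces are finite, $\gamma\in[1/2,1)$, and $T=1/(1-\gamma)$. The learner knows the initial distribution, the reward $r$, the costs $c_1,\dots,c_{K-1}$, and the thresholds $\kappa_j$. Rewards and costs lie in $[0,1]$. Policies are stationary and may be randomized.

An *instance* $M=(P,\pi_\beta)$ consists of a transition kernel and a behavior policy. Write $d_M^\pi$ for the normalized discounted state-action occupancy and $\mu_M=d_M^{\pi_\beta}$. For a reward or cost $\nu$, let $J_\nu(\pi)=T\langle d_M^\pi,\nu\rangle$. The dataset consists of $N$ independent draws from
$$\rho_M(s,a,s')=\mu_M(s,a)P(s'|s,a).$$

**Target policy.** We read $s\sim\mathcal D$ in (1) as $s\sim\mu_M$. Put $D(s)=D_{KL}(\pi(\cdot|s)\|\pi_\beta(\cdot|s))$ and define the *budget* $B=\varepsilon T>0$. Then (1) becomes
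$$\mathbb E^{\pi_\beta}\sum_{t\ge0}\gamma^tD(s_t)\le B. \tag{2}$$
Let $\mathcal B_M$ be the set of policies satisfying (2). The last phase of [1, Definitions 1 and 3] has value
$$J_M^*=\max\{J_r(\pi):\pi\in\mathcal B_M,\ J_{c_j}(\pi)\le\kappa_j\ \forall j\}.$$
We consider only instances for which this problem is feasible. The *error* of a policy is the largest of its suboptimality $J_M^*-J_r(\pi)$ and its safety violations $J_{c_j}(\pi)-\kappa_j$.

**Assumption 1.** Every policy satisfies $d_M^\pi\le\mathcal C\mu_M$. The value $\mathcal C=\infty$ means that nothing is assumed.

**Definition 1.** Fix $\gamma,\varepsilon,\mathcal C$ and an integer $d\ge1$. The minimax error $\mathcal R(N)$ is the infimum of all $\alpha$ with the following property. For every problem as above and every class $\mathcal H$ of at most $2^d$ instances satisfying Assumption 1, some learner has error at most $\alpha$ with probability at least $9/10$ on each $M\in\mathcal H$. We write $N^*(\alpha)=\min\{N:\mathcal R(N)\le\alpha\}$.

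**Tower height.** Set $b=\max\{B,5\}$, $\bar B=\min\{B,1\}$, $E_0=b$, and $E_{k+1}=e^{E_k}$. Define
$$h(z)=\min\{k\ge0:z\le E_k\},\qquad \psi(z)=\bar B\gamma^{h(z)},\qquad n=\frac N{Td},\qquad x=\min\{\mathcal C,n\}.$$
For fixed $B$, $h$ differs from the iterated logarithm $\log^*$ by a bounded amount. We have $E_{k+1}\ge3E_k$ and $E_1>148$. Thus $h(z)\ge3$ implies $\log z>E_{h(z)-2}\ge8h(z)$, and so
$$\gamma^{h(z)}\ge2^{-h(z)}\ge z^{-1/8}/4\qquad(z\ge1). \tag{3}$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Distances and episodes.** Let $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ and $\Delta(p,q)=\sum(p-q)^2/(p+q)$. We use the standard inequalities $\Delta\le2H^2\le2D_{KL}$. By Cauchy–Schwarz, every event $F$ satisfies
$$\sum_F|p-q|\le\sqrt{(p(F)+q(F))\,\Delta(p,q)}. \tag{4}$$
An *episode* is a trajectory $(s_0,a_0,\dots,s_G,a_G)$ stopped at an independent time $G$ with $\Pr(G\ge t)=\gamma^t$. Its last pair has law $d_M^\pi$.

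## IV. Proposed Construction and Method

**The corridor.** Take an entry probability $q$ and numbers $1=W_0<\dots<W_m=W$ with $W_{t+1}\ge2W_t$. The corridor has states $g_0,\dots,g_{m-1}$ and an absorbing sink $\bot$, all with reward zero. The process starts at $g_0$ with probability $q$ and at $\bot$ otherwise.

At $g_t$, one action advances and all others lead to $\bot$. The behavior policy advances with probability $W_t/W_{t+1}$ and splits the remainder evenly. At all other states it is uniform. It therefore exits the corridor, at time $m$, with probability $q/W$. A policy that always advances contributes
$$q\sum_{t<m}\gamma^t\,\frac{\log(W_{t+1}/W_t)}{W_t} \tag{5}$$
to the left side of (2).

**Lemma 1.** *Let $q=B/b$ and $2\le W\le2E_k^2$. There is a corridor with $m\le k+1$ for which (5) is at most $B-q$.*

*Proof.* Let $m\ge1$ be least with $W\le2E_{m-1}^2$, and set $W_t=E_{t-1}^2$ for $1\le t<m$. Consecutive ratios are at least 2. For the last ratio this follows from the minimality of $m$, or from $W\ge2$ if $m=1$.

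If $m=1$, the sum in (5) is at most $2\log b+\log2$. Otherwise its first term is $2\log b$. For $t\ge1$ we have $W_{t+1}/W_t\le E_t^2$, so term $t$ is at most $2/E_{t-1}$. These later terms total at most $3/b$. In both cases the sum is at most $2\log b+0.7\le b-1$, because $b\ge5$. ∎

**The learner.** The matching upper bounds use the following procedure.

> **Algorithm 1: Optimistic constrained planning**
> 1. For each $M\in\mathcal H$, compute the likelihood $\Lambda(M)=\prod_i\rho_M(s_i,a_i,s_i')$.
> 2. Form $\mathcal V=\{M:\Lambda(M)\ge e^{-4d}\max_{M'}\Lambda(M')\}$.
> 3. Choose $\hat M\in\arg\max_{M\in\mathcal V}J_M^*$.
> 4. Output a policy $\hat\pi$ that is feasible and optimal for $\hat M$.

### A. Theoretical Analysis

**Safety violation and suboptimality lower bounds.** Our hard instances have one cost, $c=1-r$. Its threshold is $\kappa=T-\max_\pi J_r(\pi)$, which is constant across each class. We check in each case that an unconstrained optimal policy lies in $\mathcal B_M$. The problem is then feasible, and every policy's violation equals its suboptimality. Each lower bound thus applies to both quantities separately.

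**Theorem 1.** *Let $B\ge5$ and $N\ge T$. There are $\lceil4T\rceil$ deterministic instances, with a common behavior policy and at most $h(N)+4$ states, such that every learner has error at least $T\gamma^{h(N)+3}$ with probability greater than $1/2$ on one of them.*

*Proof.* Use $A=\lceil4T\rceil$ actions and apply Lemma 1 with $W=4N\le2E_{h(N)}^2$. Then $q=1$ and $m\le h(N)+1$. The corridor exits to a state $y$. In instance $\theta\in\{1,\dots,A\}$, action $\theta$ at $y$ leads to an absorbing state with reward 1. All other actions at $y$ lead to $\bot$, and all other rewards are zero.

Consider the policy that always advances, plays $\theta$ at $y$, and follows $\pi_\beta$ elsewhere. It uses budget at most $B-1+(\log A)/W\le B$. Hence $J_M^*=T\gamma^{m+1}$.

Draw $\theta$ uniformly. The occupancy $\mu_M$ does not depend on $\theta$, and $\mu_M(y)\le1/W$. With probability at least $3/4$, no sample starts at $y$. On that event $\hat\pi$ is independent of $\theta$. Fewer than $T$ actions have $\hat\pi(a|y)>1/T$, so $\hat\pi(\theta|y)\le1/T$ with probability at least $(3/4)^2$. The error is then at least $(1-1/T)J_M^*=T\gamma^{m+2}$. ∎

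The next bound covers small budgets and finite concentrability.

**Theorem 2.** *Let $B>0$ and $x\ge4T$. There are $2^d$ instances satisfying Assumption 1, with a common behavior policy, two actions, and at most $d+h(x)+2$ states, such that every learner has error*
$$\gtrsim T\min\Big\{\psi(x),\sqrt{\mathcal C\psi(x)/n}\Big\}$$
*with probability at least $1/6$ on one of them.*

*Proof.* Apply Lemma 1 with $W=x/4\ge T$. Then $m\le h(x)+1$, so $w:=q\gamma^m\ge\psi(x)/10$. The corridor exits uniformly to one of the states $y_1,\dots,y_d$, each with reward 1. In instance $\theta\in\{\pm1\}^d$, action $a\in\{\pm1\}$ at $y_i$ leads to $\bot$ with probability $(1-a\theta_i\eta)/T$ and otherwise stays at $y_i$. Here
$$\eta=\min\Big\{\frac12,\ \frac1{32}\sqrt{\frac x{nw}}\Big\}.$$
The behavior policy is uniform at $y_i$, so $\mu=\mu_M$ does not depend on $\theta$, and
$$\mu(y_i)=\frac w{(1+\gamma)dW}.$$

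*Feasibility.* Always playing $\theta_i$ at $y_i$ uses budget $T\sum_i\mu(y_i)\log2\le qT/W\le q$. By Lemma 1, the optimal policy that follows $\pi_\beta$ at $\bot$ lies in $\mathcal B_M$.

*Concentrability.* In the corridor, occupancy ratios are at most $W$. At $y_i$ they are at most $4W$, since $d_M^\pi(y_i,a)\le w/d$. At $\bot$ they are at most 8, since $\mu(\bot)\ge\gamma/2\ge1/4$. All these bounds are at most $x\le\mathcal C$.

*Testing.* Suppose $\theta$ and $\theta'$ differ only in coordinate $i$. The exit probabilities lie in $[1/(2T),3/4]$. Using $D_{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$, the divergence between the two dataset laws is at most
$$N\mu(y_i)\frac{32\eta^2}T\le\frac{128nw\eta^2}x\le\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Put $e_i=\hat\pi(-\theta_i|y_i)$ and $\bar e=\frac1d\sum_ie_i$. Pairing each $\theta$ with its neighbor gives $\mathbb Ee_i\ge3/8$ for uniform $\theta$. Since $\bar e\le1$, we get $\Pr(\bar e\ge1/4)\ge1/6$.

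*Loss.* The value of $\hat\pi$ at $y_i$ is $v(e_i)$, where
$$v(e)=\frac T{1+\gamma(1-\eta+2\eta e)},\qquad v(0)-v(e)\ge\frac{T\eta e}5.$$
Also $J_M^*=wv(0)$ and $J_r(\hat\pi)\le\frac wd\sum_iv(e_i)$. When $\bar e\ge1/4$, the error is therefore at least
$$Tw\eta/20\gtrsim T\min\{\psi(x),\sqrt{x\psi(x)/n}\}.$$
If $x=\mathcal C$, this is the claim. If $x=n$, both this minimum and the claimed one equal $\psi(x)$. ∎

These instances are tabular. They satisfy the $Q^\pi$-realizability assumption of [1] with a linear critic that has $O(d+h(x))$ parameters.

**Coverage bound.** We now show that the corridor is the worst case. We first need a version of the chain rule of [15], [16], and include a short proof.

**Lemma 2.** *Let $\mathbb P,\mathbb Q$ be laws of almost surely terminating sequences over a finite alphabet, with conditional laws $p_i,q_i$ for symbol $i$. Then $\Delta(\mathbb P,\mathbb Q)\le4\,\mathbb E_{\mathbb P}\sum_i\Delta(p_i,q_i)$.*

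*Proof.* Treat termination as an absorbing symbol. Let $\lambda_i$ be $\mathbb Q/(\mathbb P+\mathbb Q)$ evaluated at the prefix before symbol $i$, so $\lambda_0=1/2$. Given that prefix, write $\lambda=\lambda_i$ and $\bar p=(1-\lambda)p_i+\lambda q_i$. If $\lambda=0$, it remains zero. Otherwise, under $\mathbb P$,
$$\mathbb E[\lambda_i-\lambda_{i+1}\mid\text{prefix}]=\lambda\Big(1-\sum\frac{p_iq_i}{\bar p}\Big)=\lambda^2(1-\lambda)\sum\frac{(p_i-q_i)^2}{\bar p}\le\Delta(p_i,q_i),$$
because $\bar p\ge\lambda(1-\lambda)(p_i+q_i)$. Now sum over $i$ and use
$$\mathbb E_{\mathbb P}\lambda_\infty=\sum\frac{\mathbb P\mathbb Q}{\mathbb P+\mathbb Q}=\frac12-\frac14\Delta(\mathbb P,\mathbb Q).\qquad∎$$

For $\pi\in\mathcal B_M$ and $W\ge1$, define
$$L_t=\prod_{i<t}\frac{\pi(a_i|s_i)}{\pi_\beta(a_i|s_i)},\qquad\tau_W=\inf\{t:L_t>W\},\qquad\Psi(W)=\mathbb E^\pi\gamma^{\tau_W-1},$$
with $\gamma^\infty=0$. By (2), $D(s)$ is finite at every state that $\pi_\beta$ reaches. Hence $L_t$ is the density of the law of $(s_0,a_0,\dots,s_t)$ under $\pi$ relative to its law under $\pi_\beta$. The *escape probability* $\Psi(W)$ is the probability that this ratio exceeds $W$ during an episode of $\pi$.

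**Theorem 3.** *For every instance $M$, every $\pi\in\mathcal B_M$, and every $z\ge4$,*
$$\Psi(\sqrt z)\le\min\{1,48B\}\,\gamma^{h(z)-3}.$$

*Proof.* We divide likelihood ratios into levels and show that the policy rarely climbs two levels in one step.

*Step 1: levels.* Set $U_0=2$, $V_k=5\cdot4^kbU_k$, and $U_{k+1}=e^{V_k}$. Since $1+\log U_k\le U_k$,
$$\log(U_{k+1}/U_k)-1\ge4^{k+1}bU_k. \tag{6}$$
We have $2V_0=20b\le E_1$ and $2V_{k+1}\le4V_ke^{V_k}\le e^{2V_k}$. By induction $2V_k\le E_{k+1}$. Therefore $U_k^2\le E_{k+1}$ for all $k\ge0$.

*Step 2: skipping a level.* The function $v\log v-v+1$ is nonnegative, and it is at least $v(\log R-1)$ for $v>R$. For $R>e$ this gives the one-step bound of [12]:
$$\Pr_{a\sim\pi(\cdot|s)}\Big(\frac{\pi(a|s)}{\pi_\beta(a|s)}>R\Big)\le\frac{D(s)}{\log R-1}. \tag{7}$$
Let $I_{t,k}=\mathbf 1\{L_t\le U_k,\ L_{t+1}>U_{k+1}\}$. Apply (7) with $R=U_{k+1}/U_k$, use (6), and change measure:
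$$\sum_t\gamma^t\,\mathbb E^\pi I_{t,k}\le\frac{\sum_t\gamma^t\,\mathbb E^{\pi_\beta}[L_t\mathbf 1\{L_t\le U_k\}D(s_t)]}{4^{k+1}bU_k}\le\frac B{4^{k+1}b}. \tag{8}$$

*Step 3: reaching the first level.* Let $\mathbb P$ and $\mathbb Q$ be the episode laws of $\pi_\beta$ and $\pi$. Lemma 2 and (2) give $\Delta(\mathbb P,\mathbb Q)\le8B$. The event $F=\{\tau_2-1\le G\}$ satisfies $\Psi(2)=\mathbb Q(F)\ge2\mathbb P(F)$. By (4), $\Psi(2)^2/4\le\frac32\Psi(2)\cdot8B$. Hence
$$\Psi(2)\le\min\{1,48B\}. \tag{9}$$

*Step 4: a potential.* Fix $m\ge1$. Let $\ell_t$ count the indices $0\le k<m$ with $\max_{i\le t}L_i>U_k$, and put
$$Z_t=\gamma^{t-\ell_t}\,\mathbf 1\{\ell_t\ge1\}.$$
We claim that
$$Z_{t+1}-Z_t\le\gamma^t\mathbf 1\{\tau_2=t+1\}+\gamma^t\sum_{k\ge0}(\gamma^{-k-1}-1)I_{t,k}. \tag{10}$$
Suppose the level rises by at most one. Then $Z$ does not increase, except on the move from level 0 to level 1, where it increases by $\gamma^t$.

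Suppose instead that the level rises by at least two, to $j$. Then $I_{t,j-2}=1$ and $Z_{t+1}=\gamma^t+\gamma^t(\gamma^{1-j}-1)$. Moreover, either $Z_t\ge\gamma^t$ or $\tau_2=t+1$. This proves (10).

Let $\tau=\tau_{U_{m-1}}$. We have $Z_0=0$, and $Z_\tau=\gamma^{\tau-m}$ when $\tau<\infty$. The right side of (10) is nonnegative, and $\gamma^{-k-1}-1\le2^{k+1}(\gamma^{-1}-1)$. Summing (10) and applying (8) and (9) yields
$$\mathbb E^\pi\gamma^{\tau-m}\le\Psi(2)+(\gamma^{-1}-1)\frac Bb\le\gamma^{-1}\min\{1,48B\}.$$
Equivalently,
$$\Psi(U_{m-1})\le\min\{1,48B\}\,\gamma^{m-2}. \tag{11}$$
Take $m=\max\{h(z)-1,1\}$. Step 1 and $z\ge4$ give $U_{m-1}\le\sqrt z$. Since $\Psi$ is nonincreasing, the theorem follows. ∎

**Matching upper bound.** The next lemma charges the factor $\mathcal C$ only to episodes that escape.

**Lemma 3.** *Let $M$ satisfy Assumption 1 and let $\pi\in\mathcal B_M$. Suppose the kernel $P'$ of $M'$ satisfies $T\,\mathbb E_{\mu_M}\Delta(P(\cdot|s,a),P'(\cdot|s,a))\le\delta$. For $W\ge1$, put $u=\sqrt{8W\delta}$ and compute $\Psi=\Psi(W)$ in $M$. Then each reward or cost value of $\pi$ differs between $M$ and $M'$ by at most*
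$$\frac T2\Big(u+\min\Big\{2\Psi+u,\ 2\sqrt{(2\Psi+u)\,\mathcal C\delta}\Big\}\Big).$$

*Proof.* Let $\mathbb P,\mathbb Q$ be the episode laws of $\pi$ in $M,M'$. The values differ by at most $\frac T2\|\mathbb P-\mathbb Q\|_1$. Under both laws, compute $L_t$ with the behavior policy of $M$, allowing the value $\infty$. Let $F=\{\tau_W-1\le G\}$, so $\mathbb P(F)=\Psi$.

Cut each episode immediately after the first action that takes the ratio above $W$. A cut episode contains a transition from $(s_t,a_t)$ only if $L_{t+1}\le W$. By Lemma 2 and a change of measure, the two laws of cut episodes have $\Delta\le4W\delta$. By (4), their $\ell_1$ distance is at most $u$.

The cut episode determines whether $F$ occurs, and it equals the full episode outside $F$. Hence $\sum_{F^c}|\mathbb P-\mathbb Q|\le u$ and
$$\sum_F|\mathbb P-\mathbb Q|\le\mathbb P(F)+\mathbb Q(F)\le2\Psi+u.$$
For full episodes, Lemma 2 and Assumption 1 give $\Delta(\mathbb P,\mathbb Q)\le4\mathcal C\delta$. Applying (4) on $F$ gives the other term of the minimum. ∎

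**Theorem 4.** *Suppose $\mathcal H$ contains the true instance, has size at most $2^d$, and consists of instances satisfying Assumption 1. With probability at least $1-10^{-d}$, Algorithm 1 has the following guarantees.*

*(a) If $n\ge4$, its error is at most $T(\gamma^{h(n)-3}+28n^{-1/4})$.*

*(b) If $x\ge\max\{4,B^{-8}\}$, its error is $\lesssim T\min\{\psi(x),\sqrt{\mathcal C\psi(x)/n}\}$.*

*Proof.* Let $M^*$ be the true instance. For each $M$, Markov's inequality applied to the likelihood ratio and to its square root gives
$$\Pr\big(\Lambda(M)>e^{4d}\Lambda(M^*)\big)\le e^{-4d},\qquad\Pr\big(\Lambda(M)\ge e^{-4d}\Lambda(M^*)\big)\le e^{2d-NH^2(\rho_M,\rho_{M^*})/2}.$$
Outside an event of probability at most $2^{d+1}e^{-4d}\le10^{-d}$, we therefore have $M^*\in\mathcal V$ and
$$H^2(\rho_{\hat M},\rho_{M^*})\le12d/N. \tag{12}$$
The triangle inequality and marginalization give
$$\big(\mathbb E_{\mu_{\hat M}}H^2(\hat P,P^*)\big)^{1/2}\le H(\rho_{\hat M},\rho_{M^*})+H(\mu_{\hat M},\mu_{M^*})\le2H(\rho_{\hat M},\rho_{M^*}).$$
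So Lemma 3 applies to $(\hat M,M^*)$ with $\delta=96/n$. The policy $\hat\pi$ is feasible in $\hat M$, and $J^*_{\hat M}\ge J^*_{M^*}$. Its error is thus at most the bound in Lemma 3.

For (a), take $W=\sqrt n$. The bound is at most $T(\Psi+u)$ with $u\le28n^{-1/4}$, and Theorem 3 bounds $\Psi$.

For (b), take $W=\sqrt x$ and write $\psi=\psi(x)$. Theorem 3 gives $\Psi\lesssim\psi$. Since $\bar B\ge x^{-1/8}$, (3) gives $x^{-1/4}\le4\psi$. Hence
$$u\le28x^{-1/4}\sqrt{x/n}\le112\,\psi\sqrt{x/n}\le112\min\{\psi,\sqrt{\mathcal C\psi/n}\}.$$
Substituting into Lemma 3 proves (b). ∎

These bounds need no strict feasibility margin and do not depend on the number of costs.

**Sample complexity bound.** Combining the upper and lower bounds gives our main conclusion.

**Corollary 1.**

*(a) If $x\ge\max\{4T,B^{-8}\}$, then*
$$\mathcal R(N)\asymp T\min\Big\{\psi(x),\sqrt{\mathcal C\psi(x)/n}\Big\}.$$
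*In particular, for $\mathcal C=\infty$ and fixed $\gamma,\varepsilon,d$, we have $\mathcal R(N)=\Theta(\gamma^{\log^*N})$.*

*(b) If $\max\{4T,B^{-8}\}\le\mathcal C<\infty$ and $\alpha\le c_0T\psi(\mathcal C)$ for a small absolute constant $c_0$, then*
$$N^*(\alpha)\asymp\frac{T^3d\,\mathcal C\,\psi(\mathcal C)}{\alpha^2}.$$

*(c) Let $\mathcal C=\infty$, $B\ge5$, and $2^d\ge\lceil4T\rceil$. For $N\ge d^2(112T)^9$,*
$$T\gamma^{h(N)+3}\le\mathcal R(N)\le T\gamma^{h(N)-5}.$$
*Consequently, for all sufficiently small $\alpha$ and $k=\lceil\log(T/\alpha)/\log(1/\gamma)\rceil$,*
$$E_{k-4}<N^*(\alpha)\le E_{k+4}+1.$$

*Proof.* Part (a) is Theorem 2 together with Theorem 4(b).

For (b), let $n=a\,\mathcal C\psi(\mathcal C)T^2/\alpha^2$ with $a\ge c_0^2$. Then $n\ge\mathcal C$, and (a) gives $\mathcal R(N)\asymp\min\{T\psi(\mathcal C),\alpha/\sqrt a\}=\alpha/\sqrt a$. This exceeds $\alpha$ for a small constant $a$ and is below $\alpha$ for a large one. Since $\mathcal R$ is nonincreasing, (b) follows.

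The lower bound in (c) is Theorem 1. For the upper bound, $n\ge(112T)^8$ and (3) give
$$28n^{-1/4}\le\gamma^{h(n)}/T\le\gamma^{h(n)-4}-\gamma^{h(n)-3}.$$
Theorem 4(a) then yields $\mathcal R(N)\le T\gamma^{h(n)-4}$. Also $N\le n^2\le e^n$, so $h(N)\le h(n)+1$. Inverting the two bounds on $\mathcal R$ gives the bounds on $N^*$. ∎

### B. Generalization to Exact Proximity and Other Divergences

Algorithm 1 satisfies (1) in the model it selects. When the behavior policy is known, its output can be repaired to satisfy (1) in the true model.

**Corollary 2.** *In the setting of Theorem 4, suppose all instances share $\pi_\beta$ and $x\ge(T/\bar B)^{24}$. With probability at least $1-10^{-d}$, a modified output lies in $\mathcal B_{M^*}$ and satisfies the bound of Theorem 4(b).*

*Proof.* Work on the event in the proof of Theorem 4, and let $D(s)$ be the divergence of $\hat\pi$. For a cutoff $Y$, set $\xi=\min\{1,7\sqrt{Y/(nB)}\}$. Define $\tilde\pi=\pi_\beta$ where $D(s)>Y$, and $\tilde\pi=(1-\xi)\hat\pi+\xi\pi_\beta$ elsewhere.

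By convexity, the divergence of $\tilde\pi$ is at most $(1-\xi)g$, where $g=D\mathbf 1\{D\le Y\}$. The triangle inequality in $\ell_2$ and (12) give
$$\sqrt{\mathbb E_{\mu_{M^*}}g}\le\sqrt\varepsilon+\sqrt{12Yd/N}=\sqrt\varepsilon\,\Big(1+\sqrt{12Y/(nB)}\Big).$$
Since $(1-2v)(1+v)^2\le1$ for $v\ge0$, we get $\tilde\pi\in\mathcal B_{M^*}$. Also $\tilde\pi\in\mathcal B_{\hat M}$, so Lemma 3 applies to it as before.

It remains to compare $\tilde\pi$ with $\hat\pi$ in $\hat M$. By coupling episodes, their values differ by at most $T(T\xi+p_Y)$. Here $p_Y$ is the probability that an episode of $\hat\pi$ visits $\{D>Y\}$. Write $\psi=\psi(x)$.

If $\psi\le\sqrt{\mathcal C\psi/n}$, take $Y=Bn^{2/3}$. Changing measure before escape and using (2) gives $p_Y\le\Psi(\sqrt x)+\sqrt xB/Y$. Thus $T\xi+p_Y\lesssim\psi+Tn^{-1/6}\lesssim\psi$, by (3) and the condition on $x$.

Otherwise $x=\mathcal C<n$, and we take $Y=\log(\mathcal CT)$. Fix $s$ with $\mu_{\hat M}(s)>0$, and let $\sigma$ be the time of the first visit to $s$ under $\pi_\beta$. The policy that plays $a$ at $s$ and follows $\pi_\beta$ elsewhere has occupancy at least $\mathbb E\gamma^\sigma/T\ge\mu_{\hat M}(s)/T$ at $(s,a)$. Assumption 1 therefore forces $\pi_\beta(a|s)\ge1/(\mathcal CT)$, so $p_Y=0$. Finally, $Y\le8\mathcal C^{1/4}$ and $T^2/B\le\mathcal C^{1/12}$ give $(T\xi)^2\lesssim\mathcal C^{1/3}/n\lesssim\mathcal C\psi/n$. ∎

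In bandits, replacing KL by $\chi^2$ regularization gives polynomial rates without coverage [7]. The corresponding change to (1) does not do so in MDPs.

**Corollary 3.** *Fix $\gamma,\varepsilon,d$ and let $\mathcal C=\infty$. Replace KL in (1) by the $f$-divergence of a continuous convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$. Then $N^a\mathcal R(N)\to\infty$ for every $a>0$. For the $\chi^2$ divergence,*
$$\mathcal R(N)=\Theta\big((\log N)^{-\log_2(1/\gamma)}\big).$$

*Proof.* Use the construction of Theorem 1 with two actions and any corridor with $W\ge4N$. If the optimal policy meets the budget, the same argument gives error at least $qT\gamma^{m+1}/2$ with probability at least $3/8$.

For general $f$, fix $R\ge2$ and take $W_t=R^t$. The divergence is the same finite number at each corridor state, and the weights $\gamma^t/W_t$ are summable. The final decision costs at most a constant times $q$. So some $q>0$ independent of $N$ meets the budget. With $m=\lceil\log_R(4N)\rceil$, the error is $\Omega(N^{-\log(1/\gamma)/\log R})$. Since $R$ is arbitrary, the first claim follows.

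For $\chi^2$, take $W_{t+1}=2W_t^2$. The budget used is at most $q(1+\sum_t\gamma^tW_{t+1}/W_t^2)\le q(1+2T)$, so a constant $q$ again suffices. Taking $m=\lceil\log_2\log_2(8N)\rceil$ proves the lower bound.

For the upper bound, the right side of (7) can be replaced by $4\chi^2/R$ for $R\ge2$, because $(v-1)^2\ge vR/4$ when $v>R$. Then (8) holds with $U_0=2$ and $U_{k+1}=4^{k+2}bU_k^2$, for which $\log U_k=O(2^k)$. Step 4 with the trivial bound $\Psi(2)\le1$ gives $\Psi(U_{m-1})\le\gamma^{m-2}$. Hence $\Psi(\sqrt n)=O(\gamma^{\log_2\log n})$, and the proof of Theorem 4(a) applies. ∎

## V. Numerical Results

**A six-state example.** We evaluate the construction at the discount $\gamma=0.995$ used in [1], with $\varepsilon=0.025$. Then $T=200$ and $B=5$. The entries of Table II are computed from Lemma 1 with $W=E_2^2\approx8\times10^{128}$.

**Table II.** Budget used by the policy that always advances.

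| State | Probability that $\pi_\beta$ reaches it | KL at the state | Charge before discounting |
|---|---|---|---|
| $g_0$ | $1$ | 3.22 | 3.219 |
| $g_1$ | $0.04$ | 6.78 | 0.271 |
| $g_2$ | $4.5\times10^{-5}$ | 286.83 | 0.013 |

The largest deviation receives the smallest charge. Adding the final decision from Theorem 1 gives a problem with six states and 800 actions. For every $N\le10^{128}$, every learner exceeds the cost threshold by at least 195, out of a cost range of 200, with probability greater than $1/2$ on some instance. Each instance has a policy that meets both the threshold and the KL constraint.

**Limitations.** These are worst-case results, and the instances without concentrability use extremely small behavior probabilities. Our upper bounds assume independent transitions and a realizable finite model class. They allow safety violations up to the stated error, and we make no claim that Algorithm 1 is computationally efficient. We prove exact satisfaction of (1) only for a known behavior policy. We have not determined the tight rate when $\min\{\mathcal C,n\}<\max\{4T,B^{-8}\}$.

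## VI. Conclusions

A KL constraint averaged over the behavior policy's states is enough to make offline safe RL learnable over finite model classes, but the required sample size is a tower of exponentials. When a large concentrability coefficient $\mathcal C$ is also assumed, the constraint saves a factor of order $\min\{1,\varepsilon T\}\gamma^{h(\mathcal C)}$ at high accuracy and no more. For fixed discount and radius, the linear dependence on $\mathcal C$ stated for LexiSafe therefore cannot be reduced even to $\mathcal C/\log\log\mathcal C$ by any algorithm.
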